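# Fine-grid limits of one-step estimator paths

Claude

*Autonomous unpublished manuscript*

The path of one-step estimators (POSE), implemented as the gamma lasso, approximates concave penalized regression by solving one weighted lasso at each point of a decreasing grid of penalties. The grid is usually treated as a numerical detail, whose influence should vanish as it is refined. This article determines exactly when it does. For any design of full column rank and any diminishing-bias cost function, the path has a fine-grid limit for almost every response if and only if two conditions hold: the columns can be signed so that no two have positive inner product, and the inverse Gram matrix is diagonally dominant. Every other design has an open set of responses on which the path fails to converge over an interval of penalties. Three positively correlated covariates are enough, however weak the correlations. The failure also occurs with probability tending to one in a sparse Gaussian model with $p\gg n$. In a worked example, the selected model depends on the leading digit of the number of grid points.

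## 1 Introduction

Sparse regression estimates are usually computed as paths. One starts at a penalty $\lambda$ large enough to give the null model, lowers it along a grid, and initializes each fit at the one before. For the lasso this is only a way of saving time, because the fit at $\lambda$ solves a convex problem that does not involve the grid.

Concave penalties are different. They shrink large coefficients less, but the objective can have many local minima, and the path algorithm chooses among them. The POSE framework of Taddy (2017) makes this choice explicit. It takes a single step of local linear approximation (LLA; Zou and Li, 2008; Candès et al., 2008) at each grid point, so the grid is part of the definition of the estimator. A finer grid should give each step a better start, and it is natural to regard POSE as a discretization of some continuous path. We ask whether that path exists.

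Existing theory does not settle the question. Small-step limits are well understood for forward stagewise regression (Efron et al., 2004; Hastie et al., 2007). For concave penalties, path following reaches a unique sparse solution when the restricted curvature of the loss outweighs the concavity of the penalty (Wang et al., 2014). Outside that regime, computed paths are known to jump between local minima (Breheny and Huang, 2011; Lee and Breheny, 2015). We know of no result on whether their landing points settle as the grid is refined.

The closest work is outside statistics. Slowly driven gradient flows have a unique limit under transversality conditions (Zanini, 2007). For a broad class of discrete descent schemes, Almi et al. (2025) prove convergence along subsequences. In the other direction, Breban et al. (2003) found that when a map drifts through a bifurcation on a fractal basin boundary, the attractor it reaches can oscillate with the drift rate. Their explanation, that the drift rate sets the phase at which an orbit escapes, is also the mechanism here.

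This article provides

- a necessary and sufficient condition on a full-rank design for the fine-grid limit to exist, the same for every cost function;
- a proof that, under this condition, all fine grids lead to the same stationary point; and
- examples, in low and high dimensions, in which the selected variables never stop changing.

Section 2 states the main theorem. Sections 3 and 4 prove its two directions, and Section 5 gives the examples.

## 2 Paths on fine grids

Let $X$ be an $n\times p$ design and $y$ a response, with any intercept removed by centering. Except in Section 5.2, $X$ has full column rank. Write
$$G=X'X/n,\qquad K=G^{-1},\qquad z=X'y/n,\qquad r(\beta)=z-G\beta .$$
The map $y\mapsto z$ is linear and onto, so statements about open sets and null sets can be proved for $z$.

For $\tau\in[0,\infty)^p$, let $B(\tau)$ minimize $\frac12\beta'G\beta-z'\beta+\sum_j\tau_j|\beta_j|$. It is continuous in $(G,z,\tau)$ and is characterized by
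$$|r_j|\le\tau_j\ \text{ for all } j,\qquad r_j=\tau_j\operatorname{sign}\beta_j\ \text{ if }\beta_j\ne0. \tag{1}$$
Call coordinate $j$ *slack* if $|r_j|<\tau_j$, and *critical* if $\beta_j=0$ and $|r_j|=\tau_j$. Every coordinate is nonzero, slack or critical. The first two states persist under small perturbations.

A *weight function* is a continuous nonincreasing $w:[0,\infty)\to[0,1]$ with $w(0)=1$ and $w(b)\to0$ as $b\to\infty$. It defines the cost $c(b)=\int_0^{|b|}w$ and the objective
$$\tfrac12\beta'G\beta-z'\beta+\lambda\sum_j c(\beta_j). \tag{2}$$
The gamma lasso has $w(b)=1/(1+\gamma b)$ with $\gamma>0$.

A *grid* is a positive sequence $\|z\|_\infty=\lambda^1\ge\lambda^2\ge\cdots$ tending to zero. Its *mesh* is its largest gap. POSE is the recursion
$$\beta^1=0,\qquad \beta^t=B\big(\lambda^t\,w(|\beta^{t-1}|)\big), \tag{3}$$
with $w$ applied coordinatewise. The *fit at $\lambda$* is the last $\beta^t$ with $\lambda^t\ge\lambda$, or zero if $\lambda>\lambda^1$. On the standard grid $\lambda^t=\delta^{t-1}\lambda^1$ we denote it by $\hat\beta_\delta(\lambda)$.

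**Definition 2.1.** The design is *balanced* if there are signs $s_j=\pm1$ with $s_js_kG_{jk}\le0$ for all $j\ne k$. It is *dominant* if $K_{jj}\ge\sum_{k\ne j}|K_{jk}|$ for all $j$.

The first is Harary's (1953) notion of balance, applied to the signs of $-G$. The second is familiar from lasso theory (Meinshausen et al., 2007), and its strict form is equivalent to the positive cone condition of Efron et al. (2004); see Duan et al. (2011).

Schur complements preserve diagonal dominance. In a dominant design, every $(G_{DD})^{-1}$ is therefore diagonally dominant. Applied to $D\cup j$, this gives
$$\|G_{jD}G_{DD}^{-1}\|_1\le1\qquad(j\notin D). \tag{4}$$

**Theorem 2.1.** *Let $X$ have full column rank and let $w$ be any weight function.*

*(i) Suppose the design is balanced and dominant. For almost every $y$ and almost every $\lambda$, the fit at $\lambda$ converges as the mesh tends to zero. The limit is the same for all sequences of grids, and it is a stationary point of (2).*

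*(ii) For every other design there is a nonempty open set of responses for each of which $\hat\beta_\delta(\lambda)$ has no limit as $\delta\uparrow1$, at every $\lambda$ in some interval. If the design is dominant but unbalanced, two different supports each occur throughout that interval for values of $\delta$ arbitrarily close to one.*

**Remarks**

- Part (i) covers orthogonal designs, any two standardized covariates, and equicorrelated designs with correlation in $[-1/(2p-3),0]$.

- Three pairwise positively correlated covariates violate balance. Thus no positive bound on coherence, and no restricted eigenvalue bound short of orthogonality, guarantees a limit for almost every response.

- The proof identifies one mechanism for each condition. Without balance, two competing variables can enter either together or one step apart, and an early entrant excludes its rival. Without dominance, a coefficient that is changing sign can either step over zero or land on it and stay there.

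## 3 Designs with a limit

Changing the sign of a column only changes the sign of its coefficient path. We may therefore assume that $G_{jk}\le0$ for $j\ne k$. Every $G_{DD}$ is then a Stieltjes matrix, so its inverse is entrywise nonnegative. Vector inequalities below are coordinatewise.

Dominance confines the path to one orthant.

**Lemma 3.1.** *On any grid, each nonzero $\beta_j^t$ has the sign of the least-squares coefficient $(Kz)_j$.*

*Proof.* Let $s\le t$ be the last step with $\beta_j^{s-1}=0$. By symmetry assume $\beta_j^s>0$. Then $r^s=r(\beta^s)$ has $r_j^s=\lambda^s=\|r^s\|_\infty$. Since $Kz=\beta^s+Kr^s$, dominance gives $(Kz)_j\ge\beta_j^s>0$.

Suppose that $\beta_j^t<0$. Put $\Delta=\beta^t-\beta^s$ and $D=\{k:\Delta_k<0\}$, which contains $j$. For $k\in D$, either $\beta_k^s>0$ or $\beta_k^t<0$, so (1) gives $r_k^s-r_k^t\ge-\lambda^s$. Also $r_j^s-r_j^t\ge\lambda^s$. Now
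$$G_{DD}\Delta_D=(r^s-r^t)_D-G_{DD^c}\Delta_{D^c}\ge(r^s-r^t)_D .$$
Multiplying by the nonnegative, diagonally dominant matrix $G_{DD}^{-1}$ yields $\Delta_j\ge0$, a contradiction. ∎

Within an orthant, balance makes the recursion order preserving. Fix a closed orthant $O$ with signs $\sigma_j$, and a number $\Lambda>0$. Define
$$\Psi(q)=\operatorname*{argmin}_{\beta\in O}\big\{\tfrac12\beta'G\beta-q'\beta\big\},\qquad g_j(b)=-\sigma_jw(|b_j|).$$
The map $g$ is nondecreasing and uniformly continuous on $O$, with $\|g\|_\infty\le1$.

The map $\Psi$ is nondecreasing too, by the argument of Topkis (1978). If $q\le\tilde q$, replace $\Psi(q)$ and $\Psi(\tilde q)$ by their coordinatewise minimum and maximum. This does not increase the sum of the two objectives, so by uniqueness it changes nothing.

For arbitrary $z\in\mathbb R^p$, consider the *confined recursion*
$$\beta^1=0,\qquad\beta^t=\Psi\big(z+\lambda^tg(\beta^{t-1})\big)$$
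on grids starting at $\Lambda$. For $0<\lambda<\Lambda$, let $f^*(z,\lambda)$ and $f_*(z,\lambda)$ be the coordinatewise upper and lower limits of $\beta^t$ as the data tend to $z$, the mesh tends to zero, and $\lambda^t\to\lambda$. These are half-relaxed limits in the sense of Barles and Perthame (1987). They are semicontinuous, hence Borel.

**Lemma 3.2.** *For every $\varepsilon>0$, there is a finite vector $v$ with $f^*(z-3\varepsilon\mathbf1,\lambda)\le v\le f_*(z+3\varepsilon\mathbf1,\lambda)$.*

*Proof.* Choose $\Lambda=\mu_0>\dots>\mu_M>0$ with gaps at most $\varepsilon$ and $\mu_M<\lambda<\mu_{M-1}$. Put $F_i(b)=\Psi(z+\mu_ig(b))$.

By concavity of $c$ on $[0,\infty)$, a step from $b$ to $b^+=F_i(b)$ lowers (2), at penalty $\mu_i$, by at least $\frac12(b^+-b)'G(b^+-b)$. Differences between successive iterates of $F_i$ therefore tend to zero. Starting with $v_0=0$, we can choose $N_i\ge1$ so that $v_i=F_i^{N_i}(v_{i-1})$ and the preceding iterate $v_i^-$ satisfy
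$$\Lambda\|g(v_i)-g(v_i^-)\|_\infty\le\varepsilon .$$

Run the confined recursion with data $\tilde z\le z-2\varepsilon\mathbf1$. For $\lambda^t$ in the window $(\mu_i,\mu_{i-1}]$,
$$\tilde z+\lambda^tg(b)\le z+\mu_ig(b)-\varepsilon\mathbf1 .$$
Each step in this window is thus bounded above by $F_i$. Moreover, a step from $b\le v_i$ ends below $\Psi(z+\mu_ig(v_i^-))=v_i$. So a run that enters the window below $v_{i-1}$ is below $v_i$ after $N_i$ steps, and stays there for the rest of the window.

The $N_i$ do not depend on the grid. By induction, $\beta^t\le v_M$ whenever the mesh is small and $\lambda^t$ is near $\lambda$. Reversing the inequalities gives $\beta^t\ge v_M$ for $\tilde z\ge z+2\varepsilon\mathbf1$. ∎

*Proof of Theorem 2.1(i).* Fix $\lambda$, a coordinate $j$, and a line parallel to $\mathbf1$. By Lemma 3.2, the open intervals $(f_{*,j},f^*_j)$ at distinct points of the line are disjoint, so only countably many are nonempty. Fubini's theorem gives $f_*=f^*$ for almost every $(z,\lambda)$. This holds simultaneously for all orthants and all integer $\Lambda$.

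Given such a pair, take $O$ containing $Kz$ and $\Lambda>\max(\lambda,\|z\|_\infty)$. Extend the grid up to $\Lambda$ without increasing its mesh; the added fits are zero. By Lemma 3.1, POSE coincides with the confined recursion, so its fit converges. Consecutive iterates have the same limit $b$, and (3) gives $b=B(\lambda w(|b|))$. This is stationarity for (2). ∎

## 4 Designs without a limit

Multiplying $z$ by $R$ is equivalent, after rescaling $\beta$ and $\lambda$, to replacing $w$ by $w(R\,\cdot)$. For the gamma lasso this multiplies $\gamma$ by $R$. We take $R$ large, so that most weights are near zero or equal to one.

We first describe the possible jumps at $R=\infty$, allowing one weight at a time to be fractional. We then show that, at finite $R$, these possibilities are realized by suitable $\delta$ arbitrarily close to one.

### 4.1 Jumps at infinite concavity

For $S\subseteq\{1,\dots,p\}$, let $\beta^S$ be the least-squares fit on $S$, and put $r^S=r(\beta^S)$ and $L(S)=\|r^S\|_\infty$. Suppose $L=L(S)>0$ is attained at a single coordinate $k_*$. If $S$ is unpenalized, $k_*$ enters when the penalty falls below $L$.

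An *edge* is a pair $e=(A,k)$ with $k\notin A$. Its *ends* are $A$ and $A\cup k$. The edge $(S,k_*)$ is the *root*. An edge is *admissible* if it is the root or if $A\supseteq S\cup k_*$. For $\theta\in[0,1]$, let $\omega_e(\theta)$ equal $0$ on $A$, $\theta$ at $k$, and $1$ elsewhere. Define
$$b_e(\theta)=B(L\omega_e(\theta)),\qquad V_e(\theta)=A\cup\operatorname{supp}b_e(\theta).$$
On the root, coordinate $k_*$ is nonzero for every $\theta<1$. Otherwise the solution would also solve the problem at $\theta=1$ and so equal $\beta^S$, contradicting $|r^S_{k_*}|>L\theta$.

A *tie* is one critical coordinate at $\theta\in\{0,1\}$, or two at the same $\theta\in(0,1)$. The root at $\theta=1$ is exempt. A tie is *outer* if its coordinates lie outside $A$.

Call $z$ *regular* if, for every $S$, the fit $\beta^S$ has no zero entry on $S$, the numbers $|r^S_k|$ for $k\notin S$ are nonzero and distinct, and no admissible edge has a tie.

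**Lemma 4.1.** *The non-regular $z$ lie in finitely many hyperplanes.*

*Proof.* The first two requirements exclude finitely many hyperplanes. Given them, $L=\nu'z$ for one of finitely many vectors $\nu$, supported on $S\cup k_*$ and satisfying $(G\nu)_S=0$.

Consider a tie with coordinate set $I$, and put $C=V_e(\theta)\setminus I$. If $0<\theta<1$ and $k$ is slack, there is also a tie at $\theta=1$. So we may assume $k\in C\cup I$ when $0<\theta<1$.

Set $r^0_i=r_i/L$ on $C\cup I$ and $r^0_i=0$ elsewhere, except that $r^0_k=0$ when $0<\theta<1$. Then $r^0\in\{0,\pm1\}^p$, and it vanishes on $S\cup k_*$. Write $\mathbf e_i$ for the coordinate vectors. The identity $z=Gb_e(\theta)+r$ shows that $z-Lr^0$ lies in the span of
$$G\mathbf e_i\ \ (i\in C),\qquad \mathbf e_i\ \ (i\notin C\cup I),\qquad\text{and }\mathbf e_k\text{ if }0<\theta<1. \tag{5}$$
These are $p-1$ vectors. Choose $\xi\ne0$ orthogonal to them, and let $\alpha=\xi'r^0$. Then
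$$(\xi-\alpha\nu)'z=0. \tag{6}$$
The normal is nonzero, because $\xi=\alpha\nu$ would imply $\alpha=\alpha\nu'r^0=0$. There are finitely many choices of $(\nu,e,I,C,r^0)$. ∎

On an admissible edge without outer ties, $V_e(\theta)$ changes finitely often, by one element at a time. To see this, suppose $i\notin A$ is critical at $\theta_0\in(0,1)$. Near $\theta_0$, the solution constrained to have $\beta_i=0$ is affine in $\theta$, and so is its excess $|r_i|-L\omega_{e,i}(\theta)$. Coordinate $i$ is nonzero exactly where this excess is positive.

The excess cannot vanish identically. If it did, the same description at the lower endpoint of a maximal interval of criticality would extend that interval; the endpoint is positive because there is no tie at zero. Thus the excess crosses zero with nonzero slope. It also follows that the sequence of sets $V_e(\theta)$ is unchanged by small perturbations of $z$.

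This sequence is a walk from $\Phi(A)$ to $\Phi(A\cup k)$, where
$$\Phi(A)=A\cup\operatorname{supp}B(L\mathbf1_{A^c}).$$
Call the edges of the walk the *children* of $e$. They are admissible, and the root is one of its own children. The *jump from $S$* consists of the root and all its descendants.

The $m$th generation of descendants forms a walk from $S$ to $\Phi^m(S\cup k_*)$. These last sets increase and eventually equal a set $S^+$ with $L(S^+)<L(S)$. Put $S_0=\emptyset$, $S_{a+1}=S_a^+$ and $L_a=L(S_a)$, stopping at the full set. We call the jump from $S_a$ *jump $a$*.

### 4.2 Realizing a jump on fine grids

Fix a regular $z$ and any sequence $(G_m,z_m,R_m)\to(G,z,\infty)$. Run POSE on the standard grid with data $(G_m,z_m)$ and weight function $w(R_m\,\cdot)$. Let $W=w(R_m|\beta^t|)$ be the weights produced by step $t$. For fixed $m$ and $t$, they are continuous in $\delta\in(0,1]$. At $\delta=1$ the run stays at zero.

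**Definition 4.1.** A set $A$ is *attained* at level $L$ if, for every sequence $d_m<1$ tending to one, there are steps $t_m$ and ratios $\delta_m\in[d_m,1]$ along which $\lambda^{t_m}\to L$ and $W\to\mathbf1_{A^c}$.

An edge $(A,k)$ is *covered* at level $L$ if, for every such sequence, there are steps $t_m$ and closed intervals $J_m\subseteq[d_m,1]$ with these properties:

- uniformly over $\delta\in J_m$, we have $\lambda^{t_m}\to L$ and $W_i\to\mathbf1_{\{i\notin A\}}$ for $i\ne k$;
- $W_k$ tends to zero at one endpoint of $J_m$ and to one at the other.

The ends of a covered edge are attained. If $A$ is attained and $B(L\mathbf1_{A^c})$ has no critical coordinate, one more step shows that its support is attained. Indeed, for large $m$ the slack coordinates are exactly zero, while the others are bounded away from zero.

**Lemma 4.2.** *If the root of a jump is covered, then so is every edge of the jump.*

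*Proof.* Let $e=(A,k)$ be covered, and consider the child created when coordinate $i$ is critical at $\theta_0\in(0,1)$. By regularity, for small $\varepsilon$ this is the only instance of criticality in $[\theta_0-\varepsilon,\theta_0+\varepsilon]$.

By continuity, $J_m$ has a subinterval that $W_k$ maps onto this interval, endpoints to endpoints. Advance one step. On the subinterval, all weights other than $W_i$ converge uniformly to those of the child. Coordinate $i$ is slack at one endpoint and bounded away from zero at the other. So the child is covered. ∎

Let $2\eta$ be the minimum of $|\beta_i^S|$ over all $S$ and $i\in S$. Define the disjoint closed sets
$$\mathcal T(S)=\{\beta:\ \beta_{S^c}=0,\ |\beta_i|\ge\eta\text{ for }i\in S\}.$$
Continuity of $B$ gives the following *trapping property*. Fix $\varepsilon>0$. For large $m$, a step with penalty in $[L(S)+\varepsilon,2L_0]$ and weights sufficiently near $\mathbf1_{S^c}$ ends in $\mathcal T(S)$. In particular, such penalties preserve $\mathcal T(S)$, since $w(R_m\eta)\to0$.

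**Lemma 4.3.** *The root of jump $0$ is covered. The root of jump $a\ge1$ is covered if there is a $\mu>L_a$ such that, for each large $m$ and all $\delta<1$ close enough to one, the run lies in $\mathcal T(S_a)$ at some step with penalty at least $\mu$.*

*Proof.* Write the root as $(S,k)$ and its level as $L$. Let $\mathcal Q$ be the set of $\beta$ that vanish off $S\cup k$ and have $|\beta_i|\ge\eta$ on $S$.

At $\theta=1$, all coordinates outside $S\cup k$ are slack. We can therefore fix a small $\kappa>0$ such that the following holds for small $\varepsilon$ and large $m$. From a state in $\mathcal Q$ with $W_k\ge1-\kappa$, a step with $|\lambda-L|\le5\varepsilon$ ends in $\mathcal Q$.

If also $\lambda W_k\le L-\varepsilon$, the new $|\beta_k|$ is bounded away from zero, because $|r_k^S|=L$. The new $W_k$ then tends to zero with $m$. Take $\varepsilon$ small enough that $(L+5\varepsilon)(1-\kappa)\le L-\varepsilon$ and, if $a\ge1$, that $L+5\varepsilon<\mu$.

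Suppose $a\ge1$. Choose $\delta_0\ge d_m$ very close to one. On its grid, let $s$ be the last step with penalty at least $L+\varepsilon$, and $t$ the first with penalty at most $L-\varepsilon$. Let $\delta_1>\delta_0$ be the ratio for which $\lambda^{t+1}=L+\varepsilon$.

For all $\delta\in[\delta_0,\delta_1]$, steps $s,\dots,t+1$ have penalties within $5\varepsilon$ of $L$, and $\beta^s\in\mathcal T(S)$ by trapping. At $\delta_1$ we have $W_k=1$ at all these steps. At $\delta_0$, the weight $W_k$ falls below $1-\kappa$ by step $t$.

Let $\delta_*$ be the largest ratio in $[\delta_0,\delta_1]$ at which the minimum of $W_k$ over steps $s,\dots,t$ equals $1-\kappa$. Let $t_*$ be a step where this minimum occurs. For $\delta\in[\delta_*,\delta_1]$ the minimum is at least $1-\kappa$, so $\beta^{t_*+1}\in\mathcal Q$. At step $t_*+1$, the weight $W_k$ tends to zero at $\delta_*$ and equals one at $\delta_1$. Letting $\varepsilon\to0$ slowly with $m$ covers the root.

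For $a=0$, use the same argument with $s=1$ and $\delta_1=1$. ∎

**Lemma 4.4.** *Let $S'\ne S_{a+1}$ satisfy $L(S')<L_a$. Suppose that, along every sequence $(G_m,z_m,R_m)$ for which the root of jump $a$ is covered, $S'$ is attained at level $L_a$. Then for all data near $(G,z)$ and all large $R$, the path with weights $w(R\,\cdot)$ fails to converge at every $\lambda$ in some interval.*

*If $a=0$, one interval serves for all these data and $R$, and both supports $S_1$ and $S'$ occur throughout it for $\delta$ arbitrarily close to one.*

*Proof.* For $1\le i\le a+1$, fix a nondegenerate compact interval $I_i\subset(L_i,L_{i-1})$, with $I_{a+1}$ lying above $L(S')$.

Suppose a nonempty set $S$ is attained at level $L_{i-1}$ and $L(S)<\min I_i$. Then for every large $m$, there are $\delta<1$ arbitrarily close to one whose runs lie in $\mathcal T(S)$ throughout $I_i$. Otherwise we could choose $d_m$ to exclude all such $\delta$ for infinitely many $m$, contradicting attainment and trapping. Since the sequence $(G_m,z_m,R_m)$ is arbitrary, this proves the case $a=0$.

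In general, suppose the conclusion fails. Then there is a sequence $(G_m,z_m,R_m)$ such that, for each $m$ and $i$, the fit converges as $\delta\uparrow1$ at some point $\lambda_{m,i}\in I_i$.

If the root of jump $i-1$ is covered, then $S_i$ is attained by Lemma 4.2. The limit at $\lambda_{m,i}$ therefore lies in $\mathcal T(S_i)$ for large $m$. By continuity of $w$ and trapping, the step after $\lambda_{m,i}$ lies in $\mathcal T(S_i)$ for *all* $\delta$ close to one. For $i\le a$, Lemma 4.3 now covers the root of jump $i$.

By induction, both $S_{a+1}$ and $S'$ are attained. The limit at $\lambda_{m,a+1}$ then belongs to two disjoint sets, a contradiction. ∎

It remains to find a regular $z$ and such a set $S'$ for each design in Theorem 2.1(ii). Rescaling a neighborhood of $z$ by $R$ then gives the open set of responses.

### 4.3 Dominant but unbalanced designs

Join $i$ and $j$ when $G_{ij}\ne0$. Balance holds exactly when every cycle of this graph has an even number of positive entries $G_{ij}$ (Harary, 1953). Take a shortest cycle with an odd number. It has no chord. Let $D$ be its vertex set and $K^D=G_{DD}^{-1}$. Since $G_{DD}$ is not diagonal,
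$$\sum_{i\ne j}K^D_{ij}G_{ij}=|D|-\sum_iK^D_{ii}G_{ii}<0 .$$
So some adjacent pair $u,v$ has $K^D_{uv}G_{uv}<0$. Change column signs so that all other entries around the cycle are negative. Then $G_{uv}>0$ and $K^D_{uv}<0$.

Put $P=D\setminus\{u,v\}$. The matrix $G_{PP}$ is Stieltjes with a connected graph, so its inverse is strictly positive. Hence the row vectors
$$m_u=-G_{uP}G_{PP}^{-1},\qquad m_v=-G_{vP}G_{PP}^{-1}$$
are strictly positive, and by (4) each has sum at most one. Let $H$ be the $2\times2$ Schur complement of $G_{PP}$ in $G_{DD}$. From $K^D_{uv}<0$ and dominance of $K^D$,
$$0<H_{uv}\le\min(H_{uu},H_{vv}).$$

Define $z^*$ by
$$z^*_P=\mathbf1,\quad z^*_u=1-m_u\mathbf1,\quad z^*_v=1-m_v\mathbf1,\quad z^*_j=G_{jD}K^D(z^*_D-\tfrac12\mathbf1)\ \ (j\notin D).$$
For any $\beta$ supported in $D$ and any $j\notin D$, we have $r_j=G_{jD}K^D(r_D-\frac12\mathbf1)$. By (4),
$$r_D\in[0,1]^D\quad\Longrightarrow\quad|r_j|\le\tfrac12\ \ (j\notin D). \tag{7}$$

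Take penalty one and weights $\omega\in[0,1]^p$ equal to one off $P$. At $z^*$ the solution is supported in $P$, with
$$\beta_P=G_{PP}^{-1}(\mathbf1-\omega_P),\qquad r_P=\omega_P,\qquad r_u=1-m_u\omega_P,\qquad r_v=1-m_v\omega_P .$$
Coordinates outside $D$ are slack by (7). If $\omega_P\ne0$, then $u$ and $v$ are slack. If $\omega_P\ne\mathbf1$, then all coordinates in $P$ are nonzero. By compactness, for $z$ near $z^*$ and penalty $L_0=\|z\|_\infty$, the support $V$ under any such weights satisfies
$$V\subseteq P\qquad\text{or}\qquad P\subseteq V\subseteq D. \tag{8}$$

At $z^*$ we also have $r_v^{P\cup u}=1-H_{uv}/H_{uu}\in[0,1)$, and likewise with $u$ and $v$ exchanged. With (7), this shows that $L(P\cup u)$, $L(P\cup v)$ and $L(D)$ are all below $L_0$ for $z$ near $z^*$.

Choose a regular $z$ near $z^*$ such that
$$H^{-1}\big(r^P_{\{u,v\}}-L_0\mathbf1\big)>0 .$$
This is an open condition, met by adding a small positive multiple of $H\mathbf1$ to $z^*_{\{u,v\}}$. It says that $\Phi(P)=D$.

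The first variable to enter, $k_*$, lies in $P$, and $\Phi(\{k_*\})=P$ if $|P|\ge2$. Thus $S_1=D$. Jump $0$ contains an edge $(P\setminus k,k)$. If $|P|=1$, this is the root. Otherwise it is the last edge of the root's walk, which runs from $\emptyset$ to $P$ through subsets of $P$.

The walk of this edge starts at a subset of $P$ and ends at $D$. By (8), its next-to-last set is $P\cup u$ or $P\cup v$. Call that set $S'$. It is attained by Lemma 4.2, so Lemma 4.4 applies with $a=0$.

### 4.4 Designs that are not dominant

Suppose $\sum_{i\ne j}|K_{ji}|>K_{jj}$. Put
$$N=\{i\ne j:K_{ji}\ne0\},\qquad\Pi=\{z:(Kz)_j=0\}.$$
The hyperplane $\Pi$ meets the open cone in which $z_j>|z_i|$ for all $i\ne j$. For example, take $z_j=1$ and $z_i=-\operatorname{sign}(K_{ji})K_{jj}/\sum_{l\ne j}|K_{jl}|$. At such points variable $j$ enters first, although its least-squares coefficient is zero.

**Lemma 4.5.** *There is a point $z^0\in\Pi$ in this cone near which all the jumps are defined, have no outer ties, and consist of the same edges.*

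*Proof.* Choose $z^0$ off every hyperplane of Lemma 4.1 other than $\Pi$ itself. For $S\ni j$, the functionals $r_i^S$ are unchanged by adding $G\mathbf e_j$ to $z$, whereas $(Kz)_j$ is not. So at $z^0$ the numbers $|r_i^S|$, $i\notin S$, are nonzero and distinct. We build the jumps generation by generation and show that no outer tie arises. Local constancy then follows from Section 4.1.

First, every set $V_e(\theta)$ in jump $0$ is contained in $\{j\}$ or includes some $i\ne j$ with $G_{ij}\ne0$. Assume this for the ends of $e=(A,k)$, and suppose $V=V_e(\theta)$ includes no such $i$. Then $A\subseteq\{j\}$ and $k\notin V\setminus j$. The variables in $V\setminus j$ are thus fully penalized and orthogonal to variable $j$. They solve a separate lasso problem with $|z_i|<L_0$, so they vanish, and $V\subseteq\{j\}$.

Now suppose an outer tie occurs. Its hyperplane (6) must be $\Pi$, so after rescaling $\xi-\alpha\nu=K\mathbf e_j$. We have $j\in C$, and orthogonality to (5) gives
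$$-\alpha(G\nu)_i=\mathbf1_{\{i=j\}}\qquad(i\in C).$$
After jump $0$ this is impossible, since $(G\nu)_j=0$. In jump $0$ we have $\nu=\mathbf e_j$. Hence $\alpha=-1/G_{jj}$ and $G_{ij}=0$ for $i\in C\setminus j$. By the preceding paragraph, $C=\{j\}$.

It follows that $\xi=K\mathbf e_j-\mathbf e_j/G_{jj}$, which has support $N\cup j$ because $K_{jj}>1/G_{jj}$. By (5), $N\subseteq I$. If $|I|=2$, then also $\xi_k=0$ with $k\in C\cup I$, so $k\in I\setminus N$. In either case $N$ is a single index $i$.

Finally, $r_j^0=0$, so $\alpha=\xi'r^0$ gives $|K_{ji}|=1/G_{jj}<K_{jj}$. This contradicts the choice of $j$. ∎

Together, the jumps contain a walk from $\emptyset$ to the full set. Let $e=(A,k)$, in jump $a$, be the edge at which this walk first contains $N$. Then $k\in N$ and $(N\setminus k)\cup j\subseteq A$.

There is a $\theta_0>0$ such that, for $z$ near $z^0$ and $0\le\theta\le\theta_0$, coordinate $k$ of $b_e(\theta)$ has a fixed sign $\sigma$. Since $b_e=Kz-Kr$ and $r_A=0$,
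$$b_{e,j}(\theta)=(Kz)_j-\sigma K_{jk}L_a\theta .$$
Choose a regular $z$ near $z^0$, on the side of $\Pi$ where this expression has a zero $\theta_*\in(0,\theta_0)$. By regularity, no other coordinate is critical at $\theta_*$.

Suppose the root of jump $a$ is covered. Then so is $e$. As in Lemma 4.2, pass to a subinterval on which $W_k$ crosses a small neighborhood of $\theta_*$, and advance one step. The new $\beta_j$ has opposite signs at the two endpoints, so it is exactly zero for some $\delta$ between them. Thus $V_e(\theta_*)\setminus j$ is attained.

Variable $j$ does not return during this jump. Let $A'\supseteq V_e(\theta_*)\setminus j$ omit $j$, and solve the problem with penalties $L_a\mathbf1_{A'^c}$ under the constraint $\beta_j=0$. Since $N\subseteq A'$, we have $r_N=0$, so $r_j=(Kz)_j/K_{jj}$. For $z$ near $\Pi$ this is less than $L_a$ in absolute value. The constrained solution is therefore the unconstrained one, and $j$ is slack.

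We may also assume that no other coordinate is critical for any such $A'$. The proof of Lemma 4.1 applies to these finitely many problems, because every index of $S_a\cup k_*$ is unpenalized or slack, so $r^0$ still vanishes there.

Further steps therefore attain an increasing sequence of sets omitting $j$. It ends at a set $S'$ with $L(S')<L_a$. Since $j\in S_{a+1}$, Lemma 4.4 applies. This completes the proof of Theorem 2.1. ∎

## 5 Examples

### 5.1 Three equicorrelated covariates

Take the gamma lasso with $\gamma=10$, one of the values used by Taddy (2017). Let three standardized covariates have common correlation $1/2$, and reverse the sign of the first. Our data are
$$G=\frac12\begin{pmatrix}2&-1&-1\\-1&2&1\\-1&1&2\end{pmatrix},\qquad K=\frac12\begin{pmatrix}3&1&1\\1&3&-1\\1&-1&3\end{pmatrix},\qquad z=\begin{pmatrix}1\\0.9\\0.8\end{pmatrix}.$$

**Theorem 5.1.** *Fix $\lambda\in[0.9,1)$ and write $1/(1-\delta)=a\cdot10^k$. For all large integers $k$,*
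$$\hat\beta_{\delta,3}(\lambda)=0\ \text{ if }1.1\le a\le3.5,\qquad\hat\beta_{\delta,3}(\lambda)\ge0.75\ \text{ if }4.9\le a\le8.7 .$$

*Proof.* With penalties $\tau$, the positive solutions on $\{1,2\}$ and on $\{1,2,3\}$ are
$$\beta_1=\tfrac43(1.45-\tau_1-\tfrac12\tau_2),\qquad\beta_2=\tfrac43(1.4-\tfrac12\tau_1-\tau_2),\qquad r_3=\tfrac56+\tfrac13(\tau_2-\tau_1), \tag{9}$$
$$\beta=(2.35,\,1.45,\,1.25)'-K\tau. \tag{10}$$
A coefficient of at least $0.4$ has weight at most $0.2$. So steps with penalty in $[0.9,1]$ preserve both
$$E_2=\{\beta_1,\beta_2\ge0.4,\ \beta_3=0\}\qquad\text{and}\qquad E_3=\{\beta_1,\beta_2,\beta_3\ge0.4\},$$
and a step from $E_3$ gives $\beta_3\ge0.75$.

Put $h=1-\delta$. While only variable 1 is active, $x_t=10\beta_1^t$ is increasing and obeys
$$x_1=0,\qquad x_t=\frac{10(x_{t-1}+1-\delta^{t-1})}{1+x_{t-1}} .$$
This describes POSE as long as $0.9+x_t/20\le\lambda^t$.

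Set $q_t=\prod_{s<t}(1+x_s)$ and $f_t=x_tq_t$. Then $q_t=q_{t-1}+f_{t-1}$ and $f_t=10f_{t-1}+10(1-\delta^{t-1})q_{t-1}$, so
$$f_t=\sum_{s<t}10^{t-s}(1-\delta^s)q_s .$$
Let $h\to0$ with $h10^t$ bounded above and away from zero. The recursion gives $x_s\le\frac{10}{81}h10^s$. Hence $q_s$ is bounded for $s\le t$ and tends to one for each fixed $s$. Dominated convergence gives $f_t\sim\frac{10}{81}h10^t$. Summing the recursion for $f$ gives $q_t=1+f_t/9+O(ht^2)$. Therefore
$$\frac1{x_t}=\frac19+\frac{8.1}{h10^t}+o(1). \tag{11}$$

Write $\theta=1/(1+x_t)$. For $a$ in the first range, (11) with $t=k+1$ puts $\theta$ in a compact subset of $(1/2,3/4)$. For the second range, $t=k+2$ puts it in a compact subset of $(1/3,0.45)$. In both cases $x_t$ stays below $2$ by a margin, so the scalar recursion is valid through step $t$. We compute the next few steps at penalty one. No coordinate is critical in them, so the conclusions persist for large $k$.

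*First range.* By (9) with $\tau=(\theta,1,1)$, variable 2 enters and variable 3 is slack. The new weights are $\omega_1=3/(2d+3)$ and $\omega_2=3/d$, where $d=19-20\theta>4$. Thus $\omega_1<3/11$, $\omega_2<3/4$ and $0<\omega_2-\omega_1<21/44$. By (9), the next step lies in $E_2$.

*Second range.* By (10), the next state is $(1.35-\frac32\theta,\ 0.45-\frac12\theta,\ 0.25-\frac12\theta)$. Its weights satisfy $\omega_1\le\omega_2\le1/3$ and $\omega_3\le0.8$. For any such weights, (10) gives
$$\beta_1>\beta_2>0.78,\qquad\beta_3\ge1.25-1.5\,\omega_3 ,$$
so these inequalities on the weights persist. Over the next three steps, $\beta_3$ is at least $0.05$, $0.25$ and $0.82$. The run is then in $E_3$. ∎

**Remarks**

- With $T$ grid points and the usual endpoint $\lambda^T=0.01\lambda^1$, we have $1/(1-\delta)\sim T/\log100$. For large $k$, the third covariate is thus excluded when $T=10^k$ and included when $T=3\cdot10^k$.

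- Neither outcome is rare. On a logarithmic scale, the two ranges occupy about one half and one quarter of every decade.

- Iterating LLA to convergence at each grid point does not repair this example. At the grid point $\lambda=\delta$, the proof applies with $h$ in place of $1-\delta^s$. The constant $8.1$ in (11) becomes $9$, and both ranges are multiplied by $0.9$.

### 5.2 A high-dimensional linear model

The simulations of Taddy (2017) include Gaussian covariates with $\Sigma_{jk}=\rho^{|j-k|}$. For these designs, non-convergence can be the typical outcome.

**Theorem 5.2.** *Fix a weight function, $0<|\rho|<1$ and $\sigma\ge0$. Let the rows of $X$ be independent $\mathrm N(0,\Sigma)$ vectors, and let $y\mid X\sim\mathrm N(X\beta^*,\sigma^2I)$, with $p\ge3$ and $\log p=o(n)$. There are a fixed $\beta^*$ supported on $D=\{1,2,3\}$, a two-element set $S'\subset D$, and an interval $I$ with the following property. With probability tending to one as $n\to\infty$, both supports $D$ and $S'$ occur throughout $I$ for values of $\delta$ arbitrarily close to one.*

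*Proof.* The matrix $\Sigma_{DD}$ is unbalanced, because $\Sigma_{12}\Sigma_{23}\Sigma_{13}=\rho^4>0$. Its tridiagonal inverse is diagonally dominant. Take $z^\circ\in\mathbb R^3$ and $R$ from Section 4.3 and Lemma 4.4, and set $\beta^*_D=R\Sigma_{DD}^{-1}z^\circ$.

Then $(G_{DD},z_D/R)\to(\Sigma_{DD},z^\circ)$ in probability. Lemma 4.4 gives the claim for POSE run on $X_D$ alone, with a fixed compact $I\subset(0,\infty)$.

For $\beta$ supported in $D$ and $j\notin D$,
$$r_j(\beta)=r_j^D+G_{jD}G_{DD}^{-1}\,r_D(\beta).$$
Gaussian concentration and a union bound give
$$\max_{j\notin D}|r_j^D|=o_P(1),\qquad\max_{j\notin D}\|G_{jD}G_{DD}^{-1}\|_1\le|\rho|+o_P(1).$$
So with probability tending to one, every coordinate outside $D$ is slack at every step with penalty at least $\min I$, on every grid. This includes the first step, so $\lambda^1$ is unchanged. Slackness and invertibility of $G_{DD}$ make each solution unique, and the full path agrees with the three-variable path. ∎

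## 6 Discussion

Outside a narrow class of designs, the grid of a one-step path is a tuning parameter whose effect need not fade under refinement. It should be reported along with $\gamma$ and $\lambda$. Agreement between a grid and one ten times finer is not evidence of convergence: in Section 5.1 such grids agree, while a grid three times finer can select a different model.

Our open sets of responses are constructed at large signal strength, or equivalently large $\gamma$. Some such restriction is to be expected, since the gamma lasso objective is strictly convex along the whole path when $\gamma\|z\|_\infty$ is below the smallest eigenvalue of $G$. We have not determined how large these sets are for a given $\gamma$, or how often the affected penalties include the one chosen by AICc or cross-validation.

## References

Almi, S., M. Fornasier, J. Klemenc, and A. Scagliotti (2025). Balanced quasistatic evolutions of critical points in metric spaces. arXiv:2506.09812.

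Barles, G. and B. Perthame (1987). Discontinuous solutions of deterministic optimal stopping time problems. *RAIRO Modélisation Mathématique et Analyse Numérique* 21, 557–579.

Breban, R., H. E. Nusse, and E. Ott (2003). Lack of predictability in dynamical systems with drift: scaling of indeterminate saddle-node bifurcations. *Physics Letters A* 319, 79–84.

Breheny, P. and J. Huang (2011). Coordinate descent algorithms for nonconvex penalized regression, with applications to biological feature selection. *Annals of Applied Statistics* 5, 232–253.

Candès, E. J., M. B. Wakin, and S. P. Boyd (2008). Enhancing sparsity by reweighted $\ell_1$ minimization. *Journal of Fourier Analysis and Applications* 14, 877–905.

Duan, J., C. Soussen, D. Brie, J. Idier, and Y.-P. Wang (2011). A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of L1 norm penalized least-square problem. arXiv:1104.3792.

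Efron, B., T. Hastie, I. Johnstone, and R. Tibshirani (2004). Least angle regression. *Annals of Statistics* 32, 407–499.

Harary, F. (1953). On the notion of balance of a signed graph. *Michigan Mathematical Journal* 2, 143–146.

Hastie, T., J. Taylor, R. Tibshirani, and G. Walther (2007). Forward stagewise regression and the monotone lasso. *Electronic Journal of Statistics* 1, 1–29.

Lee, S. and P. Breheny (2015). Strong rules for nonconvex penalties and their implications for efficient algorithms in high-dimensional regression. *Journal of Computational and Graphical Statistics* 24, 1074–1091.

Meinshausen, N., G. Rocha, and B. Yu (2007). Discussion: A tale of three cousins: Lasso, L2Boosting and Dantzig. *Annals of Statistics* 35, 2373–2384.

Taddy, M. (2017). One-step estimator paths for concave regularization. *Journal of Computational and Graphical Statistics* 26, 525–536. arXiv:1308.5623.

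Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26, 305–321.

Wang, Z., H. Liu, and T. Zhang (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Annals of Statistics* 42, 2164–2201.

Zanini, C. (2007). Singular perturbations of finite dimensional gradient flows. *Discrete and Continuous Dynamical Systems* 18, 657–675.

Zou, H. and R. Li (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Annals of Statistics* 36, 1509–1533.
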